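\documentclass[aps,prl,floatfix,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{An Elementary Proof that Prior Information Removes the Community Detection Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a sparse random graph with two planted clusters, in which a
fraction $\rho$ of the nodes have known assignments and the others are
classified by the ground state of an Ising ferromagnet. Allahverdyan,
Ver Steeg and Galstyan found, by solving a cavity equation in Bessel
functions, that for any $\rho>0$ this method beats random guessing as
soon as the intra--cluster connectivity $\alpha$ exceeds the
inter--cluster connectivity $\gamma$. We replace their calculation by a
single reversal of signs, which bounds the magnetization from below by
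$\rho(\alpha-\gamma)e^{-\alpha-\gamma}$. We then prove the same bound
for the actual ground states of large graphs, without assuming the
cavity equation or replica symmetry.
\end{abstract}

\maketitle

Community detection asks for a division of a network into groups that
are linked more densely inside than across. Its standard test case is
the planted bisection model, where a node has on average $\alpha$
neighbors in its own cluster and $\gamma$ in the other one. The clusters
are present whenever $\alpha>\gamma$, but they cannot always be found.
Cavity calculations predicted a detection threshold, first for the
minimum cut \cite{leone} and then for optimal inference \cite{decelle}.
It is now a theorem that the graph alone permits detection exactly when
$(\alpha-\gamma)^2>\alpha+\gamma$ \cite{mns,above}.

In the {\em semi--supervised} problem the assignments of a random
fraction $\rho$ of the nodes are given. A natural method is to freeze
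these nodes and to cut as few links as possible \cite{blum}.
Allahverdyan, Ver Steeg and Galstyan \cite{avg} found that every $\rho>0$
moves the threshold of this method to $\alpha=\gamma$. They assume a
replica--symmetric cavity equation, solve it by a Fourier transform in
terms of Bessel functions, and expand the result at small magnetization.
Later work treated other methods. Ref.~\cite{zhang} gives a cavity
analysis of belief propagation, and Ref.~\cite{kanade} shows that below
the unsupervised threshold the advantage of any method vanishes as
$\rho\to0$. The closest rigorous result is due to Sheng and Strohmer
\cite{sheng}: a majority vote among the revealed neighbors of a node
beats chance for all $\alpha>\gamma$. This leaves open the behavior of
the ground state, where the unrevealed spins interact and can outvote the
revealed ones.

This Letter gives a simpler proof of the main result of \cite{avg}, in
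two independent parts. First, we deduce the result from the same cavity
equation in a few lines, without solving the equation. The argument
works for any degree distribution. Second, since the cavity equation is
itself an assumption, we prove the result directly for the random graph.
We know of no earlier proof of this unconditional statement.

{\em Model}: There are $2N$ nodes with labels $\tau_i=\pm1$, $N$ of each
sign. Pairs are linked independently, with probability $\alpha/N$ if
their labels agree and $\gamma/N$ otherwise. We put
\[
d=\alpha+\gamma,\qquad \delta=\alpha-\gamma,\qquad
\kappa=\rho\,\delta\,e^{-d}.
\]
Each node is revealed independently with probability $\rho\in(0,1)$. Let
$R_\pm$ be the revealed nodes of label $\pm1$, let $U$ be the unrevealed
nodes, and let $n=2N(1-\rho)$ be the mean size of $U$.

The method minimizes $-\sum_{i\sim j}s_is_j$ over spins $s_i=\pm1$, with
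$s_i=\tau_i$ on the revealed nodes. For $i\in U$ let $h_i$ be the number
of its links to $R_+$ minus the number of its links to $R_-$. Since
$s_is_j=1-|s_i-s_j|$, the ground states are the maximizers in
\begin{equation}
F(h)=\max_{s\in\{\pm1\}^U}\Big[\sum_i h_is_i-\sum_{i\sim j}|s_i-s_j|\Big].
\label{F}
\end{equation}
Here and below, such sums run over the nodes and links inside $U$.

Let $s_i^+$ and $s_i^-$ be the largest and the smallest value of $s_i$
among the ground states. Then $\hat s_i=(s_i^++s_i^-)/2$ is the sign of
the total internal field on $i$. As in \cite{avg}, we take $\sign0=0$
and measure the magnetization by this sign:
\begin{equation}
m_N=\frac1n\,\E\sum_{i}\tau_i\hat s_i .
\label{mN}
\end{equation}
If ties are settled by a fair coin, an unrevealed node is misclassified
with probability $(1-m_N)/2$. Also as in \cite{avg}, equipartition of the
spins holds on average, by the symmetry between the clusters.

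The cavity equation of \cite{avg} concerns the integer field $g$ on an
unrevealed node of label $+1$. Written for random variables, it reads
\begin{equation}
g\overset{\rm law}{=}\sum_{k=1}^{D}\xi_ku_k,\qquad m=\E\sign g .
\label{cav}
\end{equation}
All variables in the sum are independent. The degree $D$ is Poisson with
mean $d$. The link type $\xi_k$ is $+1$ with probability $\alpha/d$ and
$-1$ otherwise. The message $u_k$ is $1$ with probability $\rho$, and
otherwise is an independent copy of $\sign g$.

We shall prove that, for all $0<\rho<1$ and $\alpha>\gamma\ge0$:

(A) {\em Eq.~(\ref{cav}) has a solution with $m\ge\kappa$, and no
solution with $-\rho/(1-\rho)\le m<\kappa$.}

(B) {\em The ground states satisfy $\liminf_{N\to\infty}m_N\ge\kappa$.}

These statements place the threshold exactly at $\alpha=\gamma$, because
both magnetizations vanish there. Indeed, for $\alpha=\gamma$ the
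$\xi_k$ are symmetric, so $m=0$. The graph is then independent of the
labels. If these are assigned in random order, each unrevealed $\tau_i$
has mean $(|R_-|-|R_+|)/|U|$ given the data, so $m_N=O(N^{-1/2})$.

{\em The cavity equation} need not be solved to prove (A). Insert on its
right--hand side any law of $\sign g$, with mean $m$, and let $m'$ be the
mean sign of the resulting sum. The terms $\xi_ku_k$ take the values
$\pm1$ with probabilities $p_\pm$ and otherwise vanish, where
\[
p_+-p_-=\frac{\delta}{d}\,[\rho+(1-\rho)m].
\]
Suppose that the bracket is nonnegative. Pair each sequence of terms
having a positive sum with the sequence obtained by reversing all its
signs. Since $p_+\ge p_-$, the first is at least as likely as the second.
So every pair makes a nonnegative contribution to $m'$. Keeping only the
pair of length $D=1$ gives
\begin{equation}
m'\ge de^{-d}(p_+-p_-)=\delta e^{-d}\,[\rho+(1-\rho)m].
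\label{key}
\end{equation}
For a solution, $m'=m$. If $m\ge-\rho/(1-\rho)$, then (\ref{key}) gives
first $m\ge0$ and then $m\ge\kappa$. Moreover, by (\ref{key}) the
continuous map defined by (\ref{cav}) preserves the compact convex set of
laws on $\{0,\pm1\}$ with nonnegative mean. By Brouwer's theorem it has a
fixed point there. This proves (A).

{\em Arbitrary degree distributions} need no new idea. Let $D$ have
generating function $G$, with $G(0)<1$, and let $\xi_k=-1$ with
probability $p_{\rm out}<\frac12$. For $m\ge0$ we have
$p_+-p_-\ge\mu\equiv\rho(1-2p_{\rm out})$. For each length $k\ge1$ keep
the pair of constant sequences $\pm(1,\dots,1)$. Since
$p_+^k-p_-^k\ge\mu^k$, we get
\[
m'\ge G(\mu)-G(0)>0 .
\]
Thus solutions with $m\ge0$ exist, and all of them have $m>0$. This
includes the power--law networks considered in \cite{avg}.

{\em Without the cavity assumption} we work with $F$ itself. Write
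$\nabla_if(h)=f(h+e_i)-f(h)$, where $e_i$ is the $i$th unit vector. For
integer $h$, the values of the bracket in (\ref{F}) differ by even
integers, and therefore
\begin{equation}
\nabla_iF(h)=s_i^+ .
\label{grad}
\end{equation}
Exchanging the clusters sends $(\tau,h,s^+)$ to $(-\tau,-h,-s^-)$. So
$s^+$ and $s^-$ contribute equally to (\ref{mN}), and we may replace
$\hat s_i$ there by $\nabla_iF$.

We switch on the information carried by $R_+$ gradually. For
$0\le t\le1$, link each $r\in R_+$ to each $i\in U$ with probability
$p_i=(d+t\delta\tau_i)/2N$, and leave the rest of the model unchanged.
For a function $f$ of the fields and of the graph on $U$, put
\[
\Phi_f(t)=\E_t f(h),\qquad
M_f(t)=\frac1n\,\E_t\sum_i\tau_i\nabla_if(h).
\]
Then $m_N=M_F(1)$, and we shall see that $M_f$ is proportional to the
slope of $\Phi_f$, up to a small error. The proof of (B) has three steps.
We approximate $F$ by a function whose increments are monotone and local.
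We bound its slope by a coupling on a tree. Finally, we transfer the
bound to $F$ by convexity.

{\em Soft spins} provide the approximation. The device, and the
contraction estimate (\ref{contr}) below, are adapted from the work of
Anantharam and Salez on load balancing \cite{salez}. That the value of a
minimum cut is a local quantity was shown for bounded degrees by Cs\'oka
\cite{csoka}.

The maximum in (\ref{F}) does not change if $s$ is replaced by
$x\in[-1,1]^U$. To see this, use the standard rounding
$s_i=\sign(x_i-\theta)$ with a single $\theta$ uniform on $[-1,1]$. It
gives $\E s_i=x_i$ and $\E|s_i-s_j|=|x_i-x_j|$. Now let
$S(x)\in[0,\ln2]$ be the entropy of a spin with mean $x$, so that
$S'=-\atanh$. For $\eps>0$ and real $h$ define
\begin{multline*}
F_\eps(h)=\max_{x\in[-1,1]^U}\Big[\sum_i\big(h_ix_i+\eps S(x_i)\big)\\
-\sum_{i\sim j}\eps\ln\cosh\frac{x_i-x_j}{\eps}\Big].
\end{multline*}
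Since $|z|-\eps\ln2\le\eps\ln\cosh(z/\eps)\le|z|$,
\begin{equation}
0\le F_\eps-F\le\eps\,(|U|+\text{number of links in }U).
\label{approx}
\end{equation}
The maximizer is unique by strict concavity, and it is interior because
$S'$ diverges at $\pm1$. It thus obeys
\begin{equation}
\eps\atanh x_i+\sum_{j:\,j\sim i}\tanh\frac{x_i-x_j}{\eps}=h_i .
\label{stat}
\end{equation}
Uniqueness also gives $\partial F_\eps/\partial h_i=x_i$, so that
\begin{equation}
\nabla_iF_\eps(h)=\int_0^1x_i(h+ye_i)\,{\rm d}y\in[-1,1].
\label{int}
\end{equation}

Suppose that $x$ and $x'$ satisfy (\ref{stat}) at a node $i$ of degree
$k_i$, with fields $h_i\le h_i'$. Let $W\ge0$ be an upper bound for
$z=x-x'$ at $i$ and at its neighbors. Then
\begin{equation}
z_i\le\frac{k_i}{k_i+\eps^2}\,W .
\label{contr}
\end{equation}
This is clear if $z_i\le0$. Otherwise subtract the two equations and use
$\atanh'\ge1$ and $0\le\tanh'\le1$. For some $c_j\in[0,1]$ this yields
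$\eps^2z_i\le\sum_{j:\,j\sim i}c_j(z_j-z_i)\le k_i(W-z_i)$, which is
(\ref{contr}).

There are two consequences. First, $h\le h'$ implies $x\le x'$, since a
positive maximum of $z$ would violate (\ref{contr}). By (\ref{int}),
$\nabla_iF_\eps$ is nondecreasing in every field. Letting $\eps\to0$
shows the same for $\nabla_iF$.

Second, compare the whole graph on $U$ with its ball of radius $L$ around
a node $o$, keeping the same fields. The equations (\ref{stat}) of the
two problems agree at distances less than $L$ from $o$. Apply
(\ref{contr}) to $\pm z$, moving inwards from the boundary, where
$|z|\le2$. By (\ref{int}), the two values of $\nabla_oF_\eps$ differ by
at most
\begin{equation}
\eta_L=2\prod_{\ell=0}^{L-1}\frac{\Delta_\ell}{\Delta_\ell+\eps^2},
\label{eta}
\end{equation}
where $\Delta_\ell$ is the largest degree within distance $\ell$ of $o$.

{\em On the tree} the slope has an evident sign. Fix $t$, $\eps$ and $L$,
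and condition a node $o$ to be unrevealed. As $N\to\infty$, its ball of
radius $L$ in $U$, with labels and fields, converges in total variation
to the first $L$ generations of the following tree. This is the usual
breadth--first exploration \cite{mns}: binomial counts become Poisson,
and the chance of meeting a cycle vanishes.

Each node has a Poisson number of children, with mean $(1-\rho)d$. A
child copies the label of its parent with probability $\delta/d$, and
otherwise takes a fair random label (the representation used in
\cite{evans}). Each node also carries independent Poisson variables
$X,Y,Z,Z'$, with respective means
\[
\rho(d-t\delta)/2,\qquad\rho\gamma,\qquad\rho\delta,\qquad\rho t\delta .
\]
Its field is $X-Y+Z'$ if its label is $+1$, and $X-Y-Z$ if its label is
$-1$.

Change the label of the root from $-1$ to $+1$, keeping all other random
choices. No label decreases, so no field decreases, and neither does
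$\nabla_oF_\eps$ computed in the ball. Consider next the event that the
root has no children, $X=Y=0$ and $Z\ge1$. Its probability is at least
\[
e^{-(1-\rho)d-\rho d/2-\rho\gamma}\,(1-e^{-\rho\delta})
=2e^{-d}\sinh\frac{\rho\delta}{2}\ge\kappa .
\]
On this event $x_o=\tanh(h_o/\eps)$, and $h_o$ rises from at most $-1$ to
at least $0$. By (\ref{int}), $\nabla_oF_\eps$ then rises by at least
$2c_\eps$, where $c_\eps=\int_0^1\tanh(y/\eps)\,{\rm d}y$.

It remains to remove the cutoff $L$. On the tree, a union bound gives
${\rm Prob}(\Delta_\ell>\ell)\le(1+d)^\ell d^\ell/\ell!$, which is
summable. So almost surely $\Delta_\ell\le\ell$ for all large $\ell$.
Then the product (\ref{eta}) tends to zero, because $\sum1/\ell$
diverges, and $\E\eta_L\to0$ by bounded convergence. Now $M_{F_\eps}(t)$
is half the difference between the means of $\nabla_oF_\eps$ for
$\tau_o=+1$ and for $\tau_o=-1$. Taking $N\to\infty$ and then
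$L\to\infty$, we obtain
\begin{equation}
\liminf_{N\to\infty}M_{F_\eps}(t)\ge\kappa\,c_\eps,\qquad0\le t\le1 .
\label{soft}
\end{equation}

{\em Convexity} brings us back to the Ising spins. We claim that for
integer $h$ the symmetric matrix $\nabla_i\nabla_jF(h)$ is positive
semidefinite. The argument, and its use below, follow the treatment of
matroid rank functions by Dughmi, Roughgarden and Yan \cite{dry}.

By (\ref{grad}) and monotonicity, every entry is $0$ or $2$. Write
$i\approx j$ if it is $2$. Suppose that $i\approx j\approx k$, where the
indices need not be distinct. Then $\nabla_iF$, $\nabla_jF$ and
$\nabla_kF$ equal $-1$ at $h$, while $\nabla_iF$ and $\nabla_kF$ equal
$+1$ at all integer points $h'\ge h+e_j$. Hence
$F(h+e_j+e_i+e_k)=F(h)+1$. Removing $e_j$ costs at most $1$, so
$F(h+e_i+e_k)\ge F(h)$, which forces $i\approx k$. The relation is thus
symmetric and transitive. So the matrix consists of diagonal blocks
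filled with $2$'s, and zeros elsewhere. This proves the claim.

We now differentiate in $t$, for $f=F$ or $F_\eps$. For $r\in R_+$ and
$i\in U$ set
\[
w_{ri}=\frac{\delta\tau_i}{2N}\,
\frac{{\bf1}\{r,i\text{ not linked}\}}{1-p_i},\qquad
v_i=\sum_{r\in R_+}w_{ri}.
\]
Given $R_\pm$, the mean of $f$ is affine in the probability of each
single link. Its derivative in that probability is the mean effect of
adding the link, conditioned on the link being absent. Applying this once
and twice gives
\begin{align*}
\Phi_f'&=\E_t\sum_iv_i\nabla_if,\\
\Phi_f''&=\E_t\Big[\sum_{i,j}v_iv_j\nabla_i\nabla_jf
-\sum_{r,i}w_{ri}^2\nabla_i^2f\Big].
\end{align*}
Here $|R_+|$ has mean $\rho N$ and variance $O(N)$, and a node has $O(1)$
links on average. So $\E_t\sum_i|v_i-\rho\delta\tau_i/2|=O(\sqrt N)$.
Since $|\nabla_if|\le1$, we have, uniformly in $t$ and $\eps$,
\begin{equation}
\Phi_f'(t)=\tfrac12\rho\delta n\,M_f(t)+O(\sqrt N).
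\label{slope}
\end{equation}
In $\Phi_F''$ the first sum is nonnegative by the claim, and the second
has $O(N^2)$ terms of size $O(N^{-2})$. Hence $\Phi_F''\ge-O(1)$.
Together with (\ref{approx}) this gives
\begin{align*}
\Phi_F'(1)&\ge\Phi_F(1)-\Phi_F(0)-O(1)\\
&\ge\Phi_{F_\eps}(1)-\Phi_{F_\eps}(0)-O(\eps N+1).
\end{align*}
Inserting (\ref{slope}) on both sides, we find
\[
m_N\ge\int_0^1M_{F_\eps}(t)\,{\rm d}t-O(\eps+N^{-1/2}),
\]
with constants depending only on $\alpha,\gamma,\rho$. The integrand lies
in $[-1,1]$, so Fatou's lemma and (\ref{soft}) give
$\liminf m_N\ge\kappa c_\eps-O(\eps)$. Since $c_\eps\to1$ as $\eps\to0$,
this proves (B).

{\em Discussion.} The constant $\kappa$ has a simple meaning. Consider an
unrevealed node with exactly one neighbor, that neighbor being revealed.
The node copies this neighbor in every ground state. Correct copies occur
with frequency $\rho\alpha e^{-d}$ and wrong ones with frequency
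$\rho\gamma e^{-d}$, and $\kappa$ is the difference. Both proofs show
that the remaining nodes cannot, on average, undo this gain.

Statement (A) is the conclusion of \cite{avg} under the assumption made
there. Inequality (\ref{key}) replaces the Fourier transform, the Bessel
identities and the second order parameter. It also needs no expansion, so
it applies when $m$ is not small.

The lower limit on $m$ in (A) cannot be dropped. For $\gamma=0$,
$\rho<\frac13$ and large $\alpha$, the law of large numbers shows that
the cavity map also preserves the laws with $m\le-\frac12$. It therefore
has a fixed point at which the cluster opposes its own revealed nodes.
The cavity equation alone does not decide between such solutions. This is
why the proof of (B) passes through the energy. That proof does not claim
that $m_N$ converges to a solution of (\ref{cav}), and does not need it.

{\em In conclusion}, any positive fraction of known assignments lets the
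Ising ground state detect the planted clusters for all $\alpha>\gamma$.
Its error probability on the unrevealed nodes is asymptotically at most
$\frac12[1-\rho(\alpha-\gamma)e^{-\alpha-\gamma}]$.

We have kept two conventions of \cite{avg}: a spin in zero internal field
counts as undecided, and equipartition holds on average. It would be
interesting to extend (B) to tied spins weighted by their numbers of
ground states, or to equipartition imposed in every sample, where the
rounding of soft spins fails. The thresholds for weighted graphs, which
\cite{avg} finds numerically and which depend on $\rho$, are a separate
question that we have not treated.

\end{document}
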